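# CONVERGENCE OF THE NONNEGATIVE POLAK–RIBIÈRE METHOD WITHOUT BOUNDED LEVEL SETS FOR DEFINABLE FUNCTIONS WITH LIPSCHITZ GRADIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical convergence theorems for the nonnegative Polak–Ribière method assume a bounded level set, and an example of Dai, Han, Liu, Sun, Yin, and Yuan [*SIAM J. Optim.*, 10 (1999), pp. 345–358] shows that this assumption cannot be dropped in general. We prove that it can be dropped if the objective function is semialgebraic or, more generally, definable in an o-minimal structure. If such a function is bounded below and its gradient is Lipschitz continuous on the level set, then the method gives $\liminf\|g_k\|=0$. The line search may be a strong Wolfe search with descent directions, a Wolfe search with sufficient descent, or an exact search for the first local minimizer or a global one. The same conclusion holds for the Hager–Zhang method with the Wolfe line search. The proofs rest on two inequalities for definable functions along nearly straight polygonal paths.

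Two examples delimit the result. Without the Lipschitz condition, the method can fail with strong Wolfe steps on a polynomial that is bounded below. Moreover, the result does not extend to all methods with $\beta_k\ge0$ and Property $(*)$ of Gilbert and Nocedal.

**Key words.** conjugate gradient method, global convergence, unbounded level set, o-minimal structure

**AMS subject classifications.** 65K05, 90C26, 03C64

## 1. Introduction.

Let $f:R^n\to R$ be a continuously differentiable function with gradient $g$. We study conjugate gradient methods, without restarts, for the problem

$$\min f(x) \tag{1.1}$$

when the level sets of $f$ may be unbounded. The iterates are

$$x_{k+1}=x_k+\lambda_kd_k, \tag{1.2}$$

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2), \tag{1.3}$$

where $g_k=g(x_k)$ and $\lambda_k>0$ comes from a line search. We write $f_k=f(x_k)$, $s_k=x_{k+1}-x_k$, and $y_k=g_{k+1}-g_k$, and we use the Euclidean norm. The formulas of Polak and Ribière [13] and of Hestenes and Stiefel [9] are

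$$\beta_k^{\rm PR}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},\qquad \beta_k^{\rm HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}}. \tag{1.4}$$

We consider only infinite runs with $g_k\neq0$ for all $k$, and convergence means that

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{1.5}$$

Powell [14] showed that the formulas (1.4) can fail to give (1.5). Gilbert and Nocedal [7] proved convergence for

$$\beta_k=\max\{0,\beta_k^{\rm PR}\} \tag{1.6}$$

with the Wolfe line search, under the sufficient descent condition

$$-g_k^Td_k\ge c\|g_k\|^2\quad\text{for all $k$ and some $c>0$}. \tag{1.7}$$

Dai, Han, Liu, Sun, Yin, and Yuan [3] weakened (1.7) to $g_k^Td_k<0$ for the strong Wolfe line search. Hager and Zhang [8] gave a related method for which (1.7) is automatic. For nonconvex functions, all three convergence theorems assume that the level set is bounded.

The theorem in [3] on Fletcher–Reeves-type methods makes no such assumption, and Theorem 4.1 of [3] shows that the difference is real. It gives a function, bounded below and with a Lipschitz gradient, on which the iterates of (1.6) escape to infinity with $\|g_k\|=1$. Diao [4] has recently realized an orbit of the same kind by a $C^\infty$ function, with first local minimizers as steps and with arbitrary Wolfe parameters. Boundedness can be avoided by changing the method, for instance by restarts that control $\|d_k\|$ as in [2]. Our concern is the method as it stands.

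The functions in [3] and [4] are assembled by interpolation from infinitely many pieces. Noncoercive functions in applications are usually given by finite formulas. Two examples are the robust regression and classification losses

$$\sum_{j=1}^J\frac{(a_j^Tx-b_j)^2}{1+(a_j^Tx-b_j)^2},\qquad \sum_{j=1}^J\left(\frac1{1+e^{-a_j^Tx}}-b_j\right)^2, \tag{1.8}$$

which are bounded below and have Lipschitz gradients, but are in general nonconvex and have unbounded level sets. This raises the question of whether the failure found in [3] can occur for a function given by a formula. We show that it cannot, if "given by a formula" is taken to mean definable in an o-minimal structure and the other hypotheses of [3, Theorem 3.5] or [7] are kept.

Definability usually enters convergence proofs through the Kurdyka–Łojasiewicz inequality on bounded sets, and boundedness of the iterates or of the gradient trajectories is then assumed; see [1] and, for momentum methods, [10]. We do not use that inequality. Our tool is the quasi-convex decomposition of Kurdyka and Parusiński [11]. Related decompositions were applied to subgradient sequences by Lai and Song [12].

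In section 2, we prove two inequalities for definable functions along nearly straight polygonal paths. In section 3, we use them to establish convergence for inexact and exact line searches. Two examples in section 4 show that neither the Lipschitz condition nor our strengthening of Property $(*)$ can be omitted. Some remarks are made in the last section.

## 2. Results for definable functions.

Our basic assumption places no restriction on the size of the level set.

ASSUMPTION 2.1. (i) *The function $f$ is bounded below on $\mathcal L=\{x: f(x)\le f(x_1)\}$.* (ii) *There is $L>0$ such that*

$$\|g(x)-g(x')\|\le L\|x-x'\|\quad\text{for all }x,x'\in\mathcal L. \tag{2.1}$$

We record some standard consequences.

LEMMA 2.2. *Let Assumption 2.1 hold. If $x\in\mathcal L$, $g(x)^Tp<0$, and $\bar\lambda=-g(x)^Tp/(L\|p\|^2)$, then*

$$f(x+\bar\lambda p)\le f(x)-\frac{(g(x)^Tp)^2}{2L\|p\|^2}. \tag{2.2}$$

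*Moreover, there is $\bar\gamma>0$ such that*

$$\|g(x)\|\le\bar\gamma\quad\text{for all }x\in\mathcal L, \tag{2.3}$$

*and $\mathcal L$ contains the closed ball of radius $(f(x_1)-f(x))/\bar\gamma$ about each $x\in\mathcal L$.*

*Proof.* Let $\lambda^*$ be the largest $\lambda\in[0,\bar\lambda]$ such that the segment $[x,x+\lambda p]$ lies in $\mathcal L$. For $\lambda\le\lambda^*$ we have $g(x+\lambda p)^Tp\le g(x)^Tp+L\lambda\|p\|^2$. If $\lambda^*<\bar\lambda$, the slope at $\lambda^*$ is negative and the segment can be prolonged within $\mathcal L$. Hence $\lambda^*=\bar\lambda$, and integration gives (2.2). The choice $p=-g(x)$ gives (2.3) with $\bar\gamma^2=2L(f(x_1)-\inf f)$. Finally, along a ray from $x$, the function $f$ grows at rate at most $\bar\gamma$ until it reaches the value $f(x_1)$. □

An *o-minimal structure* is a collection of subsets of the spaces $R^j$, $j\ge1$, with the following properties. It contains the semialgebraic sets. It is closed under finite unions, complements, Cartesian products, and coordinate projections. Its members in $R^1$ are finite unions of points and intervals. We fix such a structure and call its members *definable*. A map is definable if its graph is. The semialgebraic sets form one such structure, and by Wilkie's theorem [15] there is one that contains the exponential function, and hence both functions in (1.8).

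We use two basic facts from [5]. First, a set described by a first-order formula in definable sets and maps is definable; in particular, derivatives and infima of definable functions are definable. Second, a definable function on $R^n$ is continuously differentiable on an open definable set whose complement has measure zero.

A set is *$M$-quasi-convex* if any two of its points $\xi,\xi'$ can be joined within the set by a rectifiable arc of length at most $M\|\xi-\xi'\|$. The following decomposition is due to Kurdyka and Parusiński.

LEMMA 2.3 (see [11]). *For each $j\ge1$ there is a constant $M_j\ge1$ with the following property. If $S\subset R^j\times R^l$ is definable, then there is an integer $N$ such that, for every $\omega\in R^l$, the set $S_\omega=\{\xi:(\xi,\omega)\in S\}$ is a union of at most $N$ sets that are $M_j$-quasi-convex.*

We call these sets the *pieces* of $S_\omega$. We shall apply the lemma to paths of the following kind.

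DEFINITION 2.4. *Let $d\in R^n$. Points $p_0,\dots,p_m$ form a $d$-chain with durations $\tau_0,\dots,\tau_{m-1}>0$ if*

$$p_{i+1}=p_i+\tau_i(d+w_i),\qquad\|w_i\|\le1,\qquad 0\le i<m. \tag{2.4}$$

Given a $d$-chain, put $t_0=0$ and $t_{i+1}=t_i+\tau_i$. Let $z:[0,t_m]\to R^n$ be the continuous map with $z(0)=p_0$ and derivative $w_i$ on $(t_i,t_{i+1})$. Then

$$p_i=z(t_i)+t_id,\qquad\|z(t')-z(t)\|\le|t'-t|. \tag{2.5}$$

When $\|d\|$ is large, the steps of a $d$-chain are almost parallel. The chain need not stay near a line, however, because the durations are arbitrary. The familiar bound on the variation of a bounded definable function along lines therefore does not apply. The next theorem takes its place. We write $a_+=\max\{a,0\}$.

THEOREM 2.5. *Let $G:R^n\to R^n$ be definable, bounded, and Lipschitz continuous. There are constants $K,V>0$, depending only on $G$, such that for every $d\in R^n$, every $m$, and every $d$-chain $p_0,\dots,p_m$,*

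$$\sum_{i=0}^{m-1}\big(\|G(p_{i+1})-G(p_i)\|-K\tau_i\big)_+\le V. \tag{2.6}$$

*Proof.* It suffices to prove the inequality for each component $\phi$ of $G$ and to add the constants. Let $|\phi|\le\Gamma$, and let $\Lambda>0$ be a Lipschitz constant of $\phi$. Let $\Omega$ be an open definable set of full measure on which $\phi$ is continuously differentiable. With $M=M_{n+1}$, define

$$S_{d,\alpha}=\{(t,z)\in R\times R^n:\ z+td\in\Omega,\ \ \phi(z+td)=\alpha,\ \ |d^T\nabla\phi(z+td)|\ge2M\Lambda\}. \tag{2.7}$$

These sets form a definable family with parameters $(d,\alpha)$. Let $N$ be given by Lemma 2.3.

We claim that the graph of the map $z$ in (2.5) meets each $S_{d,\alpha}$ in at most $N$ points. Otherwise two points of the graph, with first coordinates $t<t'$, lie in one piece. They are then joined in $S_{d,\alpha}$ by an arc $(\hat t(s),\hat z(s))$, parametrized by arc length, whose length is at most $\sqrt2M(t'-t)$. Differentiating $\phi(\hat z+\hat td)=\alpha$ gives, almost everywhere,

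$$(d^T\nabla\phi)\frac{d\hat t}{ds}+\nabla\phi^T\frac{d\hat z}{ds}=0. \tag{2.8}$$

Since $\|\nabla\phi\|\le\Lambda$, relations (2.7) and (2.8) show that $|d\hat t/ds|\le1/(2M)$. Hence $t'-t\le(t'-t)/\sqrt2$, a contradiction. This proves the claim.

Put $p(t)=z(t)+td$. By Fubini's theorem, for almost every $a\in R^n$ we have $p(t)+a\in\Omega$ for almost all $t$. A translate of a $d$-chain is a $d$-chain with the same durations, and the sum to be bounded depends continuously on the translation. We may therefore assume that $p(t)\in\Omega$ for almost all $t$.

The function $\psi(t)=\phi(p(t))$ is Lipschitz continuous. Let

$$E=\{t\in[0,t_m]:\ p(t)\in\Omega,\ |d^T\nabla\phi(p(t))|\ge2M\Lambda\}.$$

By the claim, $\psi$ takes each value at most $N$ times on $E$. The area formula [6, Theorem 3.2.3] yields

$$\int_E|\psi'(t)|\,dt=\int_{-\Gamma}^{\Gamma}\#\{t\in E:\psi(t)=\alpha\}\,d\alpha\le2\Gamma N. \tag{2.9}$$

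For almost every $t\in(t_i,t_{i+1})\setminus E$, we have $|\psi'(t)|=|\nabla\phi(p(t))^T(d+w_i)|\le(2M+1)\Lambda$. Thus

$$\big(|\phi(p_{i+1})-\phi(p_i)|-(2M+1)\Lambda\tau_i\big)_+\le\int_{E\cap(t_i,t_{i+1})}|\psi'(t)|\,dt.$$

Summing over $i$ and using (2.9) completes the proof. □

For exact line searches we need a second inequality. The usual quadratic upper bound for $f$ in the direction $d+w_i$ has the coefficient $\frac L2\|d+w_i\|^2$. We show that, at all but a bounded number of the steps of long duration, it can be replaced by a constant independent of $d$.

THEOREM 2.6. *Let Assumption 2.1 hold, let $f$ be definable, and let $\bar f<f(x_1)$ and $\tau_*>0$. There are an integer $N$ and constants $C>0$ and $h_0\in(0,\tau_*]$ with the following property. Let $d\in R^n$, let $0<h\le h_0$, and let $p_0,\dots,p_m$ be a $d$-chain such that*

$$f(p_i)\le\bar f,\qquad|g(p_i)^Td|\le2\bar\gamma,\qquad0\le i<m. \tag{2.10}$$

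*Then the inequality*

$$f(p_i+h(d+w_i))\le f(p_i)+h\,g(p_i)^T(d+w_i)+Ch^2 \tag{2.11}$$

*holds for all but at most $N$ of the indices $i$ with $\tau_i\ge\tau_*$.*

*Proof.* Set

$$A=2M_{2n+2}\Big(2+\frac{6\bar\gamma}{\tau_*}\Big),\qquad C=(2+L)(1+A)^2,\qquad h_0=\min\Big\{\tau_*,\frac{f(x_1)-\bar f}{(1+A)\bar\gamma}\Big\}.$$

Let $S_{d,h}$ consist of all $(t,z,a,v)\in R\times R^n\times R\times R^n$ such that the point $x=z+td$ satisfies

$$f(x)\le\bar f,\qquad a=g(x)^Td,\qquad v=g(x),$$

and such that, for some $w$ with $\|w\|\le1$,

$$f(x+h(d+w))>f(x)+h\,g(x)^T(d+w)+Ch^2. \tag{2.12}$$

This is a definable family with parameters $(d,h)$. Let $N$ be given by Lemma 2.3.

If (2.11) fails at $i$, then $\xi_i=(t_i,z(t_i),g(p_i)^Td,g(p_i))$ belongs to $S_{d,h}$. Suppose that this happens for more than $N$ indices with $\tau_i\ge\tau_*$. Then for two of them, say $i<j$, the points $\xi_i$ and $\xi_j$ lie in one piece. Put $\Delta=t_j-t_i$, so that $\Delta\ge\tau_*\ge h$. By (2.3), (2.5), and (2.10),

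$$\|\xi_j-\xi_i\|\le2\Delta+6\bar\gamma\le(2+6\bar\gamma/\tau_*)\Delta.$$

Hence there is an arc in $S_{d,h}$ from $\xi_i$ to $\xi_j$ of length at most $A\Delta/2$.

Mark the points at which the first coordinate of this arc first reaches $t_i+lh$, for $l=0,\dots,\lfloor\Delta/h\rfloor$. They bound $\lfloor\Delta/h\rfloor\ge\Delta/(2h)$ consecutive subarcs, so one of these subarcs has length at most $Ah$. Denote its endpoints by $(t,z,a,v)$ and $(t+h,z',a',v')$, and put $x=z+td$ and $x'=z'+(t+h)d$.

At every point of $S_{d,h}$, the last $n+1$ coordinates are the gradient of the function $(t,z)\mapsto f(z+td)$. Along the subarc, this gradient stays within $Ah$ of $(a,v)$. Integration along the subarc therefore gives

$$f(x')\le f(x)+ah+v^T(z'-z)+A^2h^2. \tag{2.13}$$

Take $w$ as in (2.12) for the point $x$, and let $r=hw-(z'-z)$. Then $x+h(d+w)=x'+r$ and $\|r\|\le(1+A)h$. By Lemma 2.2 and the choice of $h_0$, the segment $[x',x'+r]$ lies in $\mathcal L$. Since $\|v'-v\|\le Ah$, it follows from (2.1) that

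$$f(x'+r)\le f(x')+v^Tr+A(1+A)h^2+\tfrac L2(1+A)^2h^2. \tag{2.14}$$

Combining (2.13) and (2.14), we obtain

$$f(x+h(d+w))\le f(x)+h(a+v^Tw)+Ch^2,$$

which contradicts (2.12). □

## 3. Global convergence.

For constants $0<\rho<\sigma<1$, consider the conditions

$$f_{k+1}\le f_k+\rho\lambda_kg_k^Td_k, \tag{3.1}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k, \tag{3.2}$$

$$|g_{k+1}^Td_k|\le-\sigma g_k^Td_k. \tag{3.3}$$

We treat three line search strategies, each imposed for all $k$.

(S1) The descent condition $g_k^Td_k<0$ and the strong Wolfe conditions (3.1) and (3.3) hold.

(S2) The sufficient descent condition (1.7) and the Wolfe conditions (3.1) and (3.2) hold.

(S3) The line search is exact, in the sense that

$$g_{k+1}^Td_k=0,\qquad f_{k+1}\le f(x_k+\lambda d_k)\quad\text{for }0\le\lambda\le\lambda_k. \tag{3.4}$$

Strategy (S1) is that of [3], and (S2) is used in [7]. Strategy (S3) includes the first stationary point, the first local minimizer, and any global minimizer on the ray. It implies $-g_k^Td_k=\|g_k\|^2$, but it does not imply (3.1).

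Under Assumption 2.1, each strategy gives the Zoutendijk condition [16]

$$\sum_{k=1}^\infty\frac{(g_k^Td_k)^2}{\|d_k\|^2}<+\infty. \tag{3.5}$$

Indeed, for (S1) and (S2) we have $(1-\sigma)|g_k^Td_k|\le y_k^Td_k\le L\lambda_k\|d_k\|^2$, and (3.5) follows by summing (3.1). For (S3) we have $|g_k^Td_k|=y_k^Td_k\le L\lambda_k\|d_k\|^2$, and (3.5) follows from (3.4) and (2.2).

For the Wolfe line searches, we need less than definability of $f$.

ASSUMPTION 3.1. *For every $\delta>0$ there is a definable, bounded, Lipschitz continuous map $G:R^n\to R^n$ such that $\|g(x)-G(x)\|\le\delta$ for all $x\in\mathcal L$.*

Given Assumption 2.1, this holds whenever $f$ is definable. Indeed, if $g^{(j)}$ is the $j$th component of $g$, then the function

$$x\mapsto\min\Big\{\bar\gamma,\ \inf_{x'\in\mathcal L}\big(g^{(j)}(x')+L\|x-x'\|\big)\Big\}$$

is definable, bounded, and Lipschitz continuous, and it equals $g^{(j)}$ on $\mathcal L$. Assumption 3.1 also holds whenever $\mathcal L$ is bounded. In that case we approximate $g$ by a polynomial map on a closed ball containing $\mathcal L$, and compose with the projection onto the ball.

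Suppose now that (1.5) fails. Then there is $\gamma>0$ such that

$$\gamma\le\|g_k\|\le\bar\gamma\quad\text{for all }k. \tag{3.6}$$

PROPERTY $(**)$. *A method (1.2)–(1.3) has Property $(**)$ if, whenever (3.6) holds, there are $b>1$ and $\eta>0$ such that for all $k\ge2$,*

$$|\beta_k|\le b,\qquad\text{and}\qquad\|y_{k-1}\|\le\eta\ \Longrightarrow\ |\beta_k|\le\frac1{2b}. \tag{3.7}$$

Property $(*)$ of Gilbert and Nocedal [7] is the same statement with $s_{k-1}$ in place of $y_{k-1}$. By (2.1), it follows from Property $(**)$. To include the method of [8], we also relax $\beta_k\ge0$ to

$$\inf_{k\ge2}\beta_k\|d_{k-1}\|>-\infty. \tag{3.8}$$

The next lemma finds chains in a nonconvergent run. It builds on the observation in [7] that long search directions turn slowly, and its first part uses inequality (2.13) of [3].

LEMMA 3.2. *Let Assumption 2.1 hold, and consider a run of (1.2)–(1.3) that satisfies one of (S1)–(S3), together with (3.6)–(3.8).*

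(i) *There is $c_0>0$ such that the set $\mathcal K=\{k:-g_k^Td_k\ge c_0\}$ contains at least one of any two consecutive indices.*

(ii) *Let $m\ge1$ and $\bar\nu=2\bar\gamma mb^{3m}$. For infinitely many $k$, we have*

$$\beta_{k+1}\beta_{k+2}\cdots\beta_{k+m}\ge\tfrac12, \tag{3.9}$$

*and there are $d$, $w_i$, and $\nu_i$, depending on $k$, such that*

$$d_{k+i}=\nu_i(d+w_i),\qquad\|w_i\|\le1,\qquad\bar\gamma\le\nu_i\le\bar\nu,\qquad0\le i<m. \tag{3.10}$$

*In particular, $x_k,\dots,x_{k+m}$ is a $d$-chain with durations $\tau_i=\nu_i\lambda_{k+i}$.*

*Proof.* Part (i) is immediate for (S2) and (S3). For (S1), relations (1.3) and (3.3) give

$$\gamma^2\le\|g_k\|^2=-g_k^Td_k+\beta_kg_k^Td_{k-1}\le|g_k^Td_k|+b\,|g_{k-1}^Td_{k-1}|,$$

so we can take $c_0=\gamma^2/(1+b)$.

By (3.5), $\|d_k\|\to\infty$ along $\mathcal K$. If $k\notin\mathcal K$, then $k+1\in\mathcal K$ and $b\|d_k\|\ge\|d_{k+1}\|-\bar\gamma$. Hence $\|d_k\|\to\infty$ along all indices. It follows that $|\beta_k|\,\|d_{k-1}\|\ge\|d_k\|-\bar\gamma\to\infty$, and (3.8) then shows that $\beta_k>0$ for all large $k$.

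Because $\|d_k\|\to\infty$, there are infinitely many $k$ with $\|d_{k+m}\|\ge\|d_k\|$. Take any sufficiently large such $k$, and put $\mu_0=1$ and $\mu_i=\beta_{k+1}\cdots\beta_{k+i}$. By (1.3),

$$d_{k+i}=\mu_id_k+e_i,\qquad\|e_i\|\le\bar\gamma\sum_{l=0}^{i-1}b^l\le\bar\gamma mb^m,\qquad0\le i\le m. \tag{3.11}$$

Thus $\mu_m\ge1-\bar\gamma mb^m/\|d_k\|\ge\frac12$, which is (3.9). Since $\mu_m\le b^{m-i}\mu_i$, we get $\frac12b^{-m}\le\mu_i\le b^m$. With $\Theta=2\bar\gamma mb^{2m}$, relation (3.10) holds for $d=d_k/\Theta$, $\nu_i=\Theta\mu_i$, and $w_i=e_i/\nu_i$. □

We can now prove the main result. The idea is that at least half of the steps in these chains have short duration. By Theorem 2.5, the gradient changes little on all but a bounded number of those steps, and this is incompatible with (3.9).

THEOREM 3.3. *Let Assumption 2.1 hold. Consider a method (1.2)–(1.3) with Property $(**)$ such that $\beta_k\ge0$ for all $k$ or, more generally, such that (3.6) implies (3.8). Suppose that either*

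(a) *Assumption 3.1 holds and the line search satisfies (S1) or (S2); or*

(b) *$f$ is definable and the line search satisfies (S3).*

*Then $\liminf_{k\to\infty}\|g_k\|=0$. In particular, if $f$ is definable, the conclusion holds for each of (S1)–(S3).*

*Proof.* If the conclusion is false, then (3.6)–(3.8) hold. Assumption 3.1 is valid in both cases. Let $G$ be the map that it provides for $\delta=\eta/4$, let $K$ and $V$ be given by Theorem 2.5, and put

$$\tau_*=\frac{\eta}{4K}. \tag{3.12}$$

In case (a), put $N=0$. In case (b), let $N$, $C$, and $h_0$ be given by Theorem 2.6 for this $\tau_*$ and for $\bar f=f_2<f_1$. Fix a positive even integer $m\ge2N$ such that

$$2^{-m/2}(2b^2)^{4V/\eta}<\tfrac12. \tag{3.13}$$

Consider the chains $x_k,\dots,x_{k+m}$ of Lemma 3.2. Call an index $i\in\{0,\dots,m-1\}$ *short* if $\tau_i<\tau_*$. We claim that at least $m/2$ indices are short if $k$ is large enough. We shall use the fact that $f_j-f_{j+1}\to0$, which holds because $\{f_j\}$ is decreasing and bounded below.

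In case (a), at least $m/2$ indices $i$ have $k+i\in\mathcal K$. For these, (3.1) gives

$$\tau_i\le\bar\nu\lambda_{k+i}\le\frac{\bar\nu\,(f_{k+i}-f_{k+i+1})}{\rho c_0}, \tag{3.14}$$

which is less than $\tau_*$ for large $k$.

In case (b), we have $g_{k+i}^T(d+w_i)=-\|g_{k+i}\|^2/\nu_i$. Hence, by (3.6) and (3.10),

$$-\bar\gamma\le g_{k+i}^T(d+w_i)\le-\gamma^2/\bar\nu. \tag{3.15}$$

It follows that $|g_{k+i}^Td|\le2\bar\gamma$, so (2.10) holds when $k\ge2$. Apply Theorem 2.6 with $h=\min\{h_0,\gamma^2/(2C\bar\nu)\}$, which does not depend on $k$. Suppose that $i$ is not short and satisfies (2.11). Then $h\le\tau_i$, so the point $x_{k+i}+h(d+w_i)$ lies between $x_{k+i}$ and $x_{k+i+1}$. Relations (3.4), (2.11), and (3.15) give

$$f_{k+i+1}\le f(x_{k+i}+h(d+w_i))\le f_{k+i}-\frac{h\gamma^2}{2\bar\nu}. \tag{3.16}$$

This is impossible for large $k$. Therefore at most $N\le m/2$ indices are not short, and the claim is proved in both cases.

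Fix a chain for which the claim holds. If $i$ is short and $\|y_{k+i}\|>\eta$, then

$$\|G(x_{k+i+1})-G(x_{k+i})\|-K\tau_i>\frac\eta2-\frac\eta4=\frac\eta4.$$

By Theorem 2.5, there are at most $4V/\eta$ such indices. Thus the number $j$ of indices $i$ with $\|y_{k+i}\|\le\eta$ satisfies $j\ge m/2-4V/\eta$. Now (3.7) and (3.13) yield

$$|\beta_{k+1}\cdots\beta_{k+m}|\le b^{m-j}(2b)^{-j}=b^m(2b^2)^{-j}\le2^{-m/2}(2b^2)^{4V/\eta}<\tfrac12, \tag{3.17}$$

which contradicts (3.9). □

We apply the theorem to three standard methods. The method of Hager and Zhang [8] uses a constant $\eta_0>0$ and

$$\beta_k=\max\Big\{\beta_k^{\rm N},\ \frac{-1}{\|d_{k-1}\|\min\{\eta_0,\|g_{k-1}\|\}}\Big\},\qquad\beta_k^{\rm N}=\beta_k^{\rm HS}-\frac{2\|y_{k-1}\|^2\,g_k^Td_{k-1}}{(d_{k-1}^Ty_{k-1})^2}. \tag{3.18}$$

By [8, Theorem 1.1], it satisfies (1.7) with $c=7/8$ as long as $d_{k-1}^Ty_{k-1}\ne0$, which the Wolfe conditions ensure.

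COROLLARY 3.4. *Let $f$ be definable and satisfy Assumption 2.1. Then (1.5) holds for*

(i) *the method (1.6) with any of (S1)–(S3);*

(ii) *the method $\beta_k=\max\{0,\beta_k^{\rm HS}\}$ with (S2) or (S3);*

(iii) *the method (3.18) with the Wolfe conditions (3.1) and (3.2).*

*Proof.* Assume (3.6). Condition (3.8) is clear in all three cases. To verify Property $(**)$, it suffices to find $c_1>0$ such that

$$|\beta_k|\le c_1\|y_{k-1}\|, \tag{3.19}$$

because (3.7) then holds with $b=2+2c_1\bar\gamma$ and $\eta=1/(2bc_1)$.

In case (i), take $c_1=\bar\gamma/\gamma^2$. Under (S3), method (ii) coincides with method (i). In the remaining cases (S2) holds, and so

$$d_{k-1}^Ty_{k-1}\ge(1-\sigma)|g_{k-1}^Td_{k-1}|\ge(1-\sigma)c\gamma^2. \tag{3.20}$$

This gives (3.19) for $\beta_k^{\rm HS}$. Since $g_k^Td_{k-1}=d_{k-1}^Ty_{k-1}-|g_{k-1}^Td_{k-1}|$, it also gives $|g_k^Td_{k-1}|\le d_{k-1}^Ty_{k-1}/(1-\sigma)$. Together with $\|y_{k-1}\|\le2\bar\gamma$, this proves (3.19) for $\beta_k^{\rm N}$. Finally, $|\beta_k|\le|\beta_k^{\rm HS}|$ in case (ii), and $|\beta_k|\le|\beta_k^{\rm N}|$ in case (iii). □

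## 4. Nonconvergence examples.

The examples of [3] and [4] show that definability cannot be omitted from Corollary 3.4. We now examine two further hypotheses. Points of $R^2$ are written as $(u,v)$.

Polynomials are definable and have locally Lipschitz gradients, so one might hope that Assumption 2.1(ii) is unnecessary for them. This is not so. Our example keeps the alternating gradients of [3, Theorem 4.1], and makes the orbit self-similar in the manner of Powell [14].

THEOREM 4.1. *There exist a polynomial $f$ of degree $18$ on $R^2$ with $\min f=-1$, and a run of the method (1.6), with the following properties. Every $\lambda_k$ is a strict local minimizer of $f(x_k+\lambda d_k)$, conditions (S1) and (S2) hold whenever $\rho\le1/2$, and*

$$\beta_{k+1}^{\rm PR}>0,\qquad\|g_k\|\ge1,\qquad f_k>0\qquad\text{for all }k\ge1. \tag{4.1}$$

*Proof.* Let $q=2^{1/3}$, $\kappa=(1+q^{-2})/(q-1)$, and $w=u^4v^2-1$. Define

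$$f(u,v)=u^2v^2\Big[1+\kappa-\big(\kappa+\tfrac12\big)w+Bw^2\Big]+w^3, \tag{4.2}$$

where $B$ is a large constant. For large $B$ the bracket is positive for all real $w$. Since $w\ge-1$, we then have $f\ge-1$, with equality on the coordinate axes. Put

$$a_k=2^{1/2-k},\qquad u_k=(\kappa/a_k)^{1/3},\qquad x_k=\big(u_k,(-1)^ku_k^{-2}\big). \tag{4.3}$$

Then $u_{k+1}=qu_k$, and $w=0$ at every $x_k$. Direct calculation gives

$$f_k=(1+\kappa)u_k^{-2},\qquad g_k=\big(-2a_k,(-1)^k\big),\qquad s_k=(q-1)u_k\big(1,(-1)^{k+1}a_k\big). \tag{4.4}$$

Because $a_{k+1}=a_k/2$, we obtain

$$g_{k+1}^Ts_k=0,\qquad\beta_{k+1}^{\rm PR}=\frac{2-a_k^2}{1+4a_k^2}>0. \tag{4.5}$$

Thus (4.1) holds. We next show that (1.3) and (1.6) produce the directions

$$d_k=\frac{1+4a_k^2}{3a_k}\big(1,(-1)^{k+1}a_k\big). \tag{4.6}$$

For $k=1$, the right side is $(\sqrt2,1)=-g_1$. If (4.6) holds for $k$, then

$$-g_{k+1}+\beta_{k+1}^{\rm PR}d_k=\big(a_k,(-1)^k\big)+\frac{2-a_k^2}{3a_k}\big(1,(-1)^{k+1}a_k\big)=\frac{2(1+a_k^2)}{3a_k}\Big(1,(-1)^k\frac{a_k}2\Big),$$

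which is (4.6) for $k+1$. Hence $s_k=\lambda_kd_k$ with $\lambda_k>0$.

By (4.5), conditions (3.2) and (3.3) hold, and so does (1.7) with $c=1$. Since $\kappa>6$ and $q^{-2}<0.64$, we also have

$$\frac{f_k-f_{k+1}}{-g_k^Ts_k}=\frac{(1+\kappa)(1-q^{-2})}{3(1+q^{-2})}>\frac{7\cdot0.36}{3\cdot1.64}>\frac12, \tag{4.7}$$

which gives (3.1).

Finally, let $\Phi_k(\theta)=f(x_k+\theta s_k)$. The linear map $(u,v)\mapsto(qu,-q^{-2}v)$ sends $x_k$ to $x_{k+1}$, preserves $w$, and divides $u^2v^2$ by $q^2$. The term $w^3$ contributes nothing to $\Phi_k''(1)$. Therefore $\Phi_k''(1)=q^{-2(k-1)}\Phi_1''(1)$. The number $\Phi_1''(1)$ is an affine function of $B$ with slope $2u_2^{-2}(\nabla w(x_2)^Ts_1)^2$. This slope is positive, since both $\nabla w(x_2)$ and $s_1$ have positive components. Thus, for large $B$, every step ends at a strict local minimizer. □

On bounded level sets, the theorems of [3] and [7] need only Property $(*)$. On unbounded level sets this property is not enough, even for convex semialgebraic functions.

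THEOREM 4.2. *There exist a convex semialgebraic function $f$ on $R^2$, bounded below and with a globally Lipschitz gradient, and a method (1.2)–(1.3) with $\beta_k\ge0$ and Property $(*)$, that has a run with $\|g_k\|\ge1$ for all $k\ge2$. This run satisfies (S3), and it satisfies (S1) and (S2) whenever $\rho\le1/3$.*

*Proof.* Define

$$f(u,v)=\chi(u)+v+\frac{65}{16}\Big(\min\Big\{v+\frac18,0\Big\}\Big)^2,\qquad\chi(u)=\begin{cases}1/u&\text{for }u\ge1,\\3-3u+u^2&\text{for }u<1.\end{cases} \tag{4.8}$$

This function has the stated properties. Let $x_k=(2^k,-2^{-k-1})$. Then

$$s_k=2^k(1,4^{-k-1}),\qquad g_1=-\tfrac14(1,4^{-2}),\qquad g_k=(-4^{-k},1)\quad(k\ge2). \tag{4.9}$$

Put $D_1=1/4$ and, for $k\ge2$,

$$D_k=\tfrac43(4^k+4^{-k}),\qquad\hat\beta_k=\frac{D_k-4^{-k}}{D_{k-1}}. \tag{4.10}$$

The numbers $\hat\beta_k$ are positive and tend to $4$. Hence the method defined by $\beta_k=\hat\beta_k\min\{1,\|s_{k-1}\|\}$ has Property $(*)$. Along the points $x_k$ we have $\|s_{k-1}\|\ge2$, so that $\beta_k=\hat\beta_k$. The identity

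$$(4^{-k},-1)+(D_k-4^{-k})(1,4^{-k})=D_k(1,4^{-k-1})\qquad(k\ge2)$$

shows by induction that $d_k=D_k(1,4^{-k-1})$, which is a positive multiple of $s_k$.

By (4.9), $g_{k+1}^Ts_k=0$ for all $k$. This gives (1.7), (3.2), and (3.3), and by convexity it also gives (S3). The ratio $(f_k-f_{k+1})/(-g_k^Ts_k)$ equals $193/514$ for $k=1$ and $1/3$ for $k\ge2$, so (3.1) holds when $\rho\le1/3$. The bound on $\|g_k\|$ follows from (4.9). □

## 5. Discussions.

For definable functions that satisfy Assumption 2.1, the nonnegative Polak–Ribière method converges under each of (S1)–(S3), whether or not the level set or the iterates are bounded. Thus one of the two differences between Fletcher–Reeves- and Polak–Ribière-type methods exhibited in [3] disappears on a class that contains the functions (1.8). As in [3], sufficient descent is not needed with the strong Wolfe line search. Since a bounded level set implies Assumption 3.1, Theorem 3.3(a) also contains the Wolfe line search results of [3] and [7] for the method (1.6), and that of [8] for the method (3.18).

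The conclusion is (1.5) only. We have not obtained a rate of convergence, nor shown that $\|g_k\|\to0$. Local minimizers that violate both (3.1) and (3.4) are not covered. Theorem 4.1 also shows that polynomial models whose gradients are not Lipschitz continuous on the level set will need some other hypothesis.

Theorems 2.5 and 2.6 make no reference to conjugate gradients. They may therefore be useful for other methods whose search directions become long and nearly parallel when convergence fails.
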